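# A Cube Law for Power-to-Voltage Translation in Islanded DC Microgrids with Uncertain Lines

Claude

*Autonomous unpublished manuscript*

**Technical Report**, January 2027

**Abstract.** In hierarchical control of islanded DC microgrids (DCmGs), a secondary layer turns scheduled powers into voltage references by solving the power-flow equations. These equations contain the line conductances, which are never known exactly. We ask how far the steady state can then be from the plan. We assume that the topology is known and that voltages stay in a range where load currents are nondecreasing. We prove that the current error of each generation unit, relative to the total current exchanged, is at most $\delta+\delta^2+\delta^3$, where $\delta$ is $4^{1/3}$ times the $\ell_3$ norm of the relative conductance errors. No other property of the network enters. A similar bound holds for load voltages if no load injects current. The linear coefficients are optimal, and no such bound exists in any $\ell_p$ norm with $p>3$. For a small uniform tolerance, we determine the worst-case amplification of the current error up to absolute constants. It grows like the smaller of the cube root of the number of loops and the square root of the logarithm of a local stiffness ratio.

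## 1 Introduction

An islanded DCmG consists of Distributed Generation Units (DGUs) and loads joined by resistive lines. Its Energy Management System (EMS) schedules powers, whereas its primary controllers regulate voltages. Nahata, La Bella, Scattolini and Ferrari-Trecate [1] connect the two through a secondary layer that computes voltage references from the power-flow equations. Their scheme admits any connected topology and ZIP (constant impedance, current and power) loads. A condition on each individual load guarantees that the references produce the planned powers.

This guarantee presupposes an exact admittance matrix, and [1] lists reducing the required network knowledge as future work. In practice, resistances are measured imperfectly and drift with temperature. The references are applied in open loop, and a small voltage discrepancy across a short line drives a large current. One may therefore fear that the translation becomes unreliable in large or stiff networks.

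*How accurately must the secondary layer know the lines, if its guarantee is to hold for every topology?*

### 1.1 Main Contributions

Let $\epsilon$ be the vector of relative conductance errors. The following results hold in steady state, under the local load condition of [1].

- *Cube law:* The current error of every DGU is controlled by $\|\epsilon\|_3$ and the total exchanged current alone. If no load injects current, the load-voltage errors are controlled by $\|\epsilon\|_3$ and the planned voltage spread (Theorem 3.1).

- *Uniform tolerances:* To first order, a common tolerance on all lines is amplified in the DGU currents by a factor of at most $\min\{(24(\mu+1))^{1/3},\,2\sqrt{\ln(1+\kappa_i)}\}$. Here $\mu$ counts independent loops, and $\kappa_i$ measures the stiffness of the connection of DGU $i$ (Theorem 3.2).

- *Tightness:* The exponent 3 and both growth rates are optimal. For each tolerance $\eta\le1$, there is a DCmG with two DGUs and $O(\eta^{-3})$ lines in which, whatever references are chosen, one DGU may carry 99.9% of the load (Theorem 4.1). Such a network is necessarily extremely stiff when $\eta$ is small.

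The existence and uniqueness theory of DC power flow [2]–[4] treats the admittance matrix as given. Sensitivities of a specific circuit can be computed by the adjoint-network method [5], of which our Lemma 2.1 is a finite-difference version. Elementary estimates of the adjoint formula give amplification factors equal to the number of lines, or to $\sqrt{\kappa_i}$ (Remark 2.1). Entrywise perturbation bounds for Markov chains and M-matrices control the relative error of each entry. They grow linearly with the number of nodes [6], [7], or use coefficients computed from the matrix [8]. We are not aware of an earlier network-independent bound in $\ell_3$.

Three ideas from other fields are related to our arguments. Schild, Rao and Srivastava [9] bound absolute transfer impedances using level cuts and a weighted Cauchy–Schwarz inequality, and our logarithmic estimate uses the same device. Its square-root growth parallels that of the maximal variation of a bounded martingale [10]. A cube-root threshold also occurs in the memory needed to detect the bias of a coin [11], and our extremal network is an electrical realization of a truncated sequential test for that task [12].

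Section 2 presents the model. Section 3 proves the bounds, and Section 4 their tightness. Section 5 evaluates them on examples, and Section 6 concludes.

### 1.2 Preliminaries and notation

*Vectors and functions:* Vector inequalities are componentwise, $[z]$ is the diagonal matrix with diagonal $z$, and $e_x$ is a standard unit vector. We write $s^\pm=\max\{\pm s,0\}$ and
$$\psi(\delta)=\delta+\delta^2+\delta^3 .$$

*Graphs:* The graph $(\mathcal V,\mathcal E)$ is finite and connected, and may have parallel lines. It has $\mu=|\mathcal E|-|\mathcal V|+1$ independent loops. For a line $l$ oriented from $x$ to $y$, let $\nabla_lu=u_x-u_y$. Positive line weights $a$ define a Laplacian $Y^a$, with $z^TY^au=\sum_la_l\nabla_lz\,\nabla_lu$.

## 2 DC microgrid model and translation error

*Network:* The nodes are partitioned into a nonempty set $\mathcal G$ of voltage-controlled DGUs and a set $\mathcal L$ of loads. The secondary layer uses conductances $g_l>0$, while the actual ones are $g'_l>0$. We put $Y=Y^g$, $Y'=Y^{g'}$ and
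$$\epsilon_l=\frac{|g'_l-g_l|}{\min\{g_l,g'_l\}} .$$

*Loads:* At voltage $v$, load $k$ draws the current $I_{L,k}(v)=\bar I_{L,k}+Y_{L,k}v+\bar P_{L,k}/v$. Let $V^{min}>0$ be the lower voltage limit.

**Assumption 2.1 (Local load condition).** For all $k\in\mathcal L$, $Y_{L,k}\ge0$ and $\bar P_{L,k}\le (V^{min})^2Y_{L,k}$.

This is the uniqueness condition of [1], with equality allowed. It covers unloaded junctions, as well as photovoltaic (PV) units injecting maximum power, for which $\bar P_{L,k}<0$. We use only its consequence that $I_{L,k}$ is nondecreasing on $[V^{min},\infty)$.

*Planned and actual operation:* The secondary layer returns a *plan* $V\ge V^{min}\mathbf 1$. The primary controllers impose its DGU components without offset or saturation. An *actual operating point* is thus a vector $V'\ge V^{min}\mathbf 1$ that agrees with $V$ on $\mathcal G$. With $I=YV$ and $I'=Y'V'$, the two vectors satisfy
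$$I_k=-I_{L,k}(V_k),\qquad I'_k=-I_{L,k}(V'_k),\qquad k\in\mathcal L. \tag{1}$$
Our bounds apply whenever $V'$ exists, and Corollary 3.1 gives a condition for existence.

A DGU with filter resistance $R_i$ produces $P_i=V_iI_i+R_iI_i^2$. Its power error is therefore determined by its current error:
$$P'_i-P_i=(V_i+2R_iI_i)(I'_i-I_i)+R_i(I'_i-I_i)^2. \tag{2}$$

The *throughput*, the *voltage spread*, and the *stiffness ratio* of DGU $i$ are
$$F=\sum_{x\in\mathcal V}I_x^+=\sum_{x\in\mathcal V}I_x^-,\qquad \Delta=\max_xV_x-\min_xV_x,\qquad \kappa_i=\frac{Y_{ii}\Delta}{F}.$$
All three are known from the plan. We exclude the trivial case $F=0$, in which no line carries current.

**Lemma 2.1 (Error identities).** Let Assumption 2.1 hold.

1. For $i\in\mathcal G$, there is $h\in[0,1]^{\mathcal V}$ with $h_i=1$ and $(Y'h)_x\le0$ for all $x\ne i$, such that
$$I'_i-I_i=\sum_l(g'_l-g_l)\,\nabla_lV\,\nabla_lh. \tag{3}$$
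2. For $k\in\mathcal L$, there is $q\ge0$ vanishing on $\mathcal G$, with $Y'q\le e_k$, such that
$$V_k-V'_k=\sum_l(g'_l-g_l)\,\nabla_lV\,\nabla_lq. \tag{4}$$

*Proof.* Let $d=V'-V$, which vanishes on $\mathcal G$. By (1) and monotonicity, $I'_k-I_k=-D_kd_k$ on $\mathcal L$ for some $D_k\ge0$. Multiplying $I'-I=(Y'-Y)V+Y'd$ by any $z^T$ gives
$$\sum_{j\in\mathcal G}z_j(I'_j-I_j)-\sum_{k\in\mathcal L}d_k\big((Y'z)_k+D_kz_k\big)=\sum_l(g'_l-g_l)\nabla_lV\,\nabla_lz. \tag{5}$$
The matrix $A=Y'_{LL}+[D]$ is positive definite with nonpositive off-diagonal entries. Hence $A^{-1}\ge0$ entrywise.

For statement 1, take $h_G=e_i$ and $h_L=-A^{-1}Y'_{LG}e_i\ge0$. Since $A(\mathbf 1-h_L)=D-Y'_{LG}(\mathbf 1-e_i)\ge0$, we have $h\le\mathbf 1$. At loads, $(Y'h)_k=-D_kh_k\le0$. At DGUs other than $i$, $h$ attains its minimum, so $(Y'h)_x\le0$ there too. Setting $z=h$ in (5) gives (3).

For statement 2, take $q_G=0$ and $q_L=A^{-1}e_k\ge0$. The same reasoning gives $Y'q\le e_k$, and $z=q$ gives (4). ∎

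**Remark 2.1 (Elementary bounds).** The lines leaving a set $\{x:V_x>t\}$ all carry outward currents, whose sum is at most $F$. In particular $g_l|\nabla_lV|\le F$, so (3) gives $|I'_i-I_i|\le F\|\epsilon\|_1$. Moreover,
$$h^TY'h\le(Y'h)_i\le Y'_{ii} \tag{6}$$
and $V^TYV\le F\Delta$. The Cauchy–Schwarz inequality then gives the first-order bound $F\|\epsilon\|_\infty\sqrt{\kappa_i}$. The next section improves both.

## 3 Topology-independent error bounds

Both (3) and (4) pair a potential carrying a bounded current with a bounded function. When that function is subharmonic, two complementary cubic sums can be estimated.

**Proposition 3.1 (Two cubic estimates).** Let $a,b$ be positive line weights, $u\in\mathbb R^{\mathcal V}$ and $h\in[0,1]^{\mathcal V}$. Suppose that $(Y^bh)_x\le0$ whenever $u_x\ne0$. Define
$$F_+=\sum_{u_x>0}(Y^au)_x^+,\qquad F_-=\sum_{u_x<0}(Y^au)_x^-,\qquad E=\sum_l|a_l-b_l|\,|\nabla_lu|\,|\nabla_lh|,$$
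and let $F_*=\max\{F_+,F_-\}$ and $K=F_++F_-+2E$. Then
$$\sum_{l=\{x,y\}}b_l\,(|u_x|+|u_y|)\,|\nabla_lh|^2\le K, \tag{7}$$
$$\sum_la_lb_l\,|\nabla_lu|^2\,|\nabla_lh|\le F_*K. \tag{8}$$
Consequently, for every nonnegative vector $\lambda\in\mathbb R^{\mathcal E}$,
$$\Big(\sum_l\lambda_l\,(a_lb_l^2)^{1/3}|\nabla_lu|\,|\nabla_lh|\Big)^3\le\|\lambda\|_3^3\,F_*K^2. \tag{9}$$

*Proof.* Let $v=|u|$, and take products of vectors componentwise. On each line,
$$(v_x+v_y)(\nabla_lh)^2=2\nabla_l(vh)\,\nabla_lh+\nabla_lv\,\nabla_l(1-h^2).$$
Multiply by $b_l$ and sum. The first term gives $2\sum_xv_xh_x(Y^bh)_x\le0$. In the second, replacing $b$ by $a$ changes the sum by at most $2E$ and produces $\sum_x(1-h_x^2)(Y^av)_x$. Since $|u_x|-|u_y|\le\operatorname{sgn}(u_x)(u_x-u_y)$, we have $(Y^av)_x\le\operatorname{sgn}(u_x)(Y^au)_x$. The last sum is therefore at most $F_++F_-$, which proves (7).

To prove (8), we sweep through the levels of $u$. Orient each line with $\nabla_lu\neq0$ from its upper end $x$ to its lower end $y$, so that $u_x>u_y$. Put
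$$f_l=a_l(u_x-u_y),\qquad\gamma_l=b_l(h_y-h_x),\qquad h_l(t)=h_x+\frac{u_x-t}{u_x-u_y}(h_y-h_x).$$
Let $C_t$ be the set of lines with $u_x>t>u_y$. Call $t>0$ *regular* if it is not a value of $u$, and any two lines of $C_t$ with equal $h_l(t)$ have the same affine function $h_l$. All but finitely many $t>0$ are regular.

*Step 1: tail sums are nonnegative.* Fix a regular $t$ and $c\in\mathbb R$. We claim that
$$\sum_{l\in C_t:\ h_l(t)>c}\gamma_l\ge0. \tag{10}$$
Let $\mathcal S=\{x:u_x>t,\ h_x>c\}$. Summing $-(Y^bh)_x\ge0$ over $\mathcal S$ gives
$$\sum_{l=\{x,y\}:\ x\in\mathcal S,\ y\notin\mathcal S}b_l(h_y-h_x)\ge0. \tag{11}$$
A line appearing in both sums contributes equally to them. If a line appears only in (11), then either $u_y>t$ and $h_y\le c<h_x$, or $u_y<t$ and $h_l(t)\le c<h_x$. Its contribution is negative in both cases. If a line appears only in (10), then $h_x\le c<h_l(t)$, so its contribution is positive. This proves (10).

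Number the lines of $C_t$ as $1,\dots,N$ in nondecreasing order of $h_l(t)$. Put $T_r=\sum_{s\ge r}\gamma_s$, with $T_{N+1}=0$. By (10), $T_r\ge0$ at the start of each group of tied lines. Within a group the $\gamma_s$ have a common sign, so $T_r$ moves monotonically between two nonnegative values. Hence $T_r\ge0$ for all $r$, and
$$|\gamma_r|=|T_r-T_{r+1}|\le T_r+T_{r+1}. \tag{12}$$

*Step 2: a quadratic functional of the cut.* Define
$$\rho(t,c)=\sum_{l\in C_t:\ h_l(t)\le c}f_l,\qquad Q(t)=\int_0^1\rho(t,c)^2\,dc,\qquad\Phi(t)=\sum_{u_x>t}(Y^au)_x^+ .$$
For $t>0$ not a value of $u$, the total current $\sum_{C_t}f_l$ equals $\sum_{u_x>t}(Y^au)_x$. Thus $0\le\rho(t,c)\le\Phi(t)\le F_+$.

With $\rho_r=\sum_{s\le r}f_s$, we have $Q(t)=\sum_r(\rho_r^2-\rho_{r-1}^2)(1-h_r(t))$. The ordering is constant near a regular $t$, so
$$Q'(t)=\sum_r(\rho_r+\rho_{r-1})\frac{a_r}{b_r}\gamma_r .$$
Using (12) and exchanging the order of summation,
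$$\sum_rf_r|\gamma_r|\le\sum_rf_r(T_r+T_{r+1})=\sum_r(\rho_r+\rho_{r-1})\gamma_r\le Q'(t)+2F_+\sum_{l\in C_t}|a_l-b_l|\,|\nabla_lh|. \tag{13}$$

*Step 3: jumps of $Q$.* Between consecutive values of $u$, the function $Q$ is continuous and piecewise affine. Let $t$ decrease through a value $t_0>0$ of $u$. At each node $x$ of that level, the lines arriving from above leave $C_t$, and those departing downwards enter it. All of them have $h_l(t_0)=h_x$. For all but finitely many $c$, it follows that
$$\rho(t_0-,c)-\rho(t_0+,c)=\sum_{u_x=t_0,\ h_x\le c}(Y^au)_x\le\Phi(t_0-)-\Phi(t_0+).$$
Together with $0\le\rho\le\Phi$, this gives $Q(t_0-)-Q(t_0+)\le\Phi(t_0-)^2-\Phi(t_0+)^2$. Since $Q$ vanishes for large $t$,
$$\int_0^\infty Q'(t)\,dt=-Q(0+)+\sum_{t_0>0}\big(Q(t_0-)-Q(t_0+)\big)\le F_+^2 .$$

*Step 4: integration.* Integrate (13) over $t>0$, repeat the argument for $-u$, and add the results. Line $l$ is counted over a set of levels of total length $|\nabla_lu|$. The left side of (8) is therefore at most $F_+^2+F_-^2+2F_*E\le F_*K$.

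Finally, the summand in (9) equals
$$\lambda_l\,\big(b_l|\nabla_lu||\nabla_lh|^2\big)^{1/3}\big(a_lb_l|\nabla_lu|^2|\nabla_lh|\big)^{1/3}.$$
Hölder's inequality with exponents $(3,3,3)$, together with (7), (8) and $|\nabla_lu|\le|u_x|+|u_y|$, proves (9). ∎

We can now state the main result.

**Theorem 3.1 (Cube law).** Under Assumption 2.1, every DGU $i$ satisfies
$$|I'_i-I_i|\le F\,\psi\big(4^{1/3}\|\epsilon\|_3\big). \tag{14}$$
If, in addition, $I_{L,k}(V_k)\ge0$ for all $k\in\mathcal L$, then every load $k$ satisfies
$$|V'_k-V_k|\le\frac\Delta2\,\psi\big(2\|\epsilon\|_3\big). \tag{15}$$

*Proof.* In both parts, $a$ and $b$ will be $g$ and $g'$ in some order. Then $|a_l-b_l|\le\epsilon_l(a_lb_l^2)^{1/3}$, and (9) gives
$$E^3\le\|\epsilon\|_3^3\,F_*K^2. \tag{16}$$

For (14), take $a=g$, $b=g'$, $u=V-V_i\mathbf 1$, and $h$ from Lemma 2.1. The hypothesis of Proposition 3.1 holds because $u_i=0$. We have $F_\pm\le F$, and $|I'_i-I_i|\le E$ by (3). From (16), $\xi=E/F$ satisfies $\xi^3\le4\|\epsilon\|_3^3(1+\xi)^2$. Lemma A.1 yields (14).

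For (15), take $a=g'$, $b=g$, $u=q$, and $h=(V-(\min_xV_x)\mathbf 1)/\Delta$. The vector $q$ vanishes on $\mathcal G$, while $(Yh)_x=-I_{L,x}(V_x)/\Delta\le0$ on $\mathcal L$. Now $F_+\le1$, $F_-=0$, and $|V'_k-V_k|\le\Delta E$ by (4). From (16), $\xi=2E$ satisfies $\xi^3\le8\|\epsilon\|_3^3(1+\xi)^2$, and Lemma A.1 yields (15). ∎

The theorem tells the secondary layer how much margin to leave.

**Corollary 3.1 (Robust translation).** Let Assumption 2.1 hold, let $I_{L,k}(V_k)\ge0$ on $\mathcal L$, and let $\beta$ be the right side of (15). Suppose that $V^{min}+\beta\le V_k\le V^{max}-\beta$ for all $k\in\mathcal L$. Then the actual operating point exists and is unique, and its load voltages lie in $[V^{min},V^{max}]$. Its DGU powers are bounded by (2) and (14).

*Proof.* Replace $I_{L,k}(v)$ by $I_{L,k}(\max\{v,V^{min}\})$, which is continuous and nondecreasing on $\mathbb R$. The modified equations for $V'_L$ state that the gradient of a strongly convex function vanishes, so they have exactly one solution. The proof of (15) uses only monotonicity of the loads and the signs of their planned currents, so it applies to this solution. The solution therefore lies in the voltage band and solves (1). Conversely, every actual operating point solves the modified equations. ∎

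**Remark 3.1 (Role of the assumptions).** Neither load hypothesis can simply be dropped. Consider a constant-power load $1/4$ fed from unit voltage through a unit conductance. It operates at voltage $1/2$ and violates Assumption 2.1. Raising the conductance by $\eta$ changes its current by an amount of order $\sqrt\eta$.

For the second hypothesis, take a path with a DGU at one end. Choose constant-current loads and injections so that the planned voltages alternate between two values. Multiplying every other resistance by $1+\eta$ moves the last voltage by about $|\mathcal E|\eta\Delta/2$, which contradicts (15) for long paths and small $\eta$.

If every line has tolerance $\eta$, the argument of $\psi$ in (14) is at most $\eta(4|\mathcal E|)^{1/3}$. The dependence on the number of lines can be removed in two ways.

**Theorem 3.2 (Uniform tolerance).** Let Assumption 2.1 hold and $\|\epsilon\|_\infty\le\eta\le1$. Then every DGU $i$ satisfies $|I'_i-I_i|\le F\psi(\eta\,\Gamma_i)$, where
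$$\Gamma_i=\min\Big\{\big(24(1+\eta)^2(\mu+1)\big)^{1/3},\ 2\sqrt{\ln(1+\kappa_i)}\Big\}.$$

*Proof.* Let $h$ be as in Lemma 2.1.

*Loop bound.* Write $I=\sum_{s,r}F_{sr}(e_s-e_r)$, where the weights $F_{sr}=I_s^+I_r^-/F$ sum to $F$. Up to an additive constant, $V=\sum F_{sr}u^{sr}$, where $Yu^{sr}=e_s-e_r$ and $u^{sr}_i=0$. By (3), it suffices to show for each $u=u^{sr}$ with $s\ne r$ that
$$\eta S\le\psi\Big(\eta\big(24(1+\eta)^2(\mu+1)\big)^{1/3}\Big),\qquad S=\sum_lg_l|\nabla_lu||\nabla_lh| .$$
By Lemma A.2, we may assume that there are at most $6(\mu+1)$ lines. Apply (9) with $a=g$, $b=g'$ and $\lambda_l=(1+\eta)^{2/3}$. Here $\lambda_l(a_lb_l^2)^{1/3}\ge g_l$, $F_\pm\le1$ and $E\le\eta S$. Hence
$$(\eta S)^3\le24(1+\eta)^2(\mu+1)\,\eta^3(1+\eta S)^2,$$
and Lemma A.1 applies.

*Stiffness bound.* Take $a=g$, $b=g'$ and $u=V-V_i\mathbf 1$. Put $\tau=F/Y_{ii}$ and $\omega_l=|u_x|+|u_y|+\tau$ for $l=\{x,y\}$. By (6), (7) and $Y'_{ii}\le2Y_{ii}$,
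$$\sum_lg'_l\,\omega_l\,|\nabla_lh|^2\le4F+2E .$$
The mean of $2|t|+\tau$ between $u_y$ and $u_x$ is at most $\omega_l$. The total planned current across each level is at most $F$. By Jensen's inequality and concavity of the logarithm,
$$\sum_l\frac{g_l|\nabla_lu|^2}{\omega_l}\le F\int_{\min u}^{\max u}\frac{dt}{2|t|+\tau}\le F\ln\Big(1+\frac\Delta\tau\Big)=F\ln(1+\kappa_i).$$
Since $|g'_l-g_l|\le\eta\sqrt{g_lg'_l}$, the Cauchy–Schwarz inequality gives $\xi^2\le\delta^2(1+\xi/2)$, where $\xi=E/F$ and $\delta=2\eta\sqrt{\ln(1+\kappa_i)}$. Thus $\xi\le\delta+\delta^2/2\le\psi(\delta)$. ∎

## 4 Tightness of the bounds

We first consider the linear terms of (14) and (15).

**Proposition 4.1 (Optimal coefficients).** As $\epsilon\to0$, the first-order bounds $4^{1/3}F\|\epsilon\|_3$ and $\Delta\|\epsilon\|_3$ are attained.

*Proof.* Place three DGUs on a path, and plan a current $F$ from the first to the third. Multiply the first conductance by $1+\eta$ and divide the second by $1+\eta$. The middle DGU then has a current error of $(2\eta+O(\eta^2))F$, while $4^{1/3}\|\epsilon\|_3=2\eta$.

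For the voltage bound, feed a constant-current load through one line, and divide its conductance by $1+\eta$. The voltage error is exactly $\eta\Delta$. ∎

Optimality of the exponent requires a meshed network in which many small errors act together.

**Theorem 4.1 (An extremal DCmG).** Let $w\ge2$ be an integer and $0<\eta\le1$. There is a DCmG made of two DGUs, one constant-current load and unloaded junctions, with a plan $I_1=I_2=F/2$, such that
$$|\mathcal E|\le2w^3,\qquad\mu+1\le w^3,\qquad\ln(1+\kappa_1)\le w^2 .$$
There are also two vectors of actual conductances, each with $\|\epsilon\|_\infty\le\eta$, and a number $\sigma$ with the following properties.

1. Under the planned references, DGU 1 supplies $\sigma F$ in the first actual network.
2. Under any references, some DGU supplies at least $\sigma F$ in one of the two actual networks.
3. If the load is disconnected and $V_1\ne V_2$, the voltage error at its node is $(\sigma-\frac12)|V_1-V_2|$ in magnitude.
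4. $\sigma-\frac12\ge\frac1{16}\min\{\eta w,1\}$, and $\sigma>0.999$ if $\eta w\ge15$.

*Proof.* *Graph.* Besides the DGUs, the nodes are the integer pairs $(n,j)$ with $0\le n\le w^2$, $|j|\le n$, $|j|<w$ and $j\equiv n\pmod2$. The load is at $(0,0)$.

For $|\theta|<1$, consider the following walk from $(0,0)$. If $n<w^2$, it takes a step $s=\pm1$ with probability $(1+s\theta)/2$ and moves to $(n+1,j+s)$. If $j+s=w$ it stops at DGU 1 instead, and if $j+s=-w$ it stops at DGU 2. From $(w^2,j)$, it moves to DGU 1 with probability $(w+j)/(2w)$, and otherwise to DGU 2. Every possible move is a line.

Each row holds at most $w$ nodes, and two consecutive rows hold at most $2w-1$. There are thus at most $w^3$ nodes besides the DGUs, each with two outgoing lines. This gives the bounds on $|\mathcal E|$ and $\mu$.

*Conductances.* Let $f^\theta_l$ be the probability that the walk uses line $l$, and let $\sigma_\theta$ be the probability that it stops at DGU 1. Define
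$$Z^\theta_{(n,j)}=(1+\theta)^{(n+j)/2}(1-\theta)^{(n-j)/2},\qquad u^\theta_{(n,j)}=2^{-n}Z^\theta_{(n,j)},$$
with $u^\theta=0$ at the DGUs. Then $u^\theta_{(0,0)}=1$, and $u^\theta$ strictly decreases along every move. Fix $F,\Delta>0$ and set
$$g^\theta_l=\frac F\Delta\,\frac{f^\theta_l}{|\nabla_lu^\theta|},\qquad V^\theta=(V^{min}+\Delta)\mathbf 1-\Delta u^\theta .$$
With these conductances and voltages, line $l$ carries the current $Ff^\theta_l$ against the direction of the walk. Conservation of probability is then Kirchhoff's current law. The load receives $F$, and DGU 1 supplies $\sigma_\theta F$. The DGU voltages do not depend on $\theta$.

Take $g^0$ as the model and $V^0$ as the plan. By symmetry, $\sigma_0=1/2$. Since $u^0\ge2^{-w^2}$ outside the DGUs, we have $\kappa_1\le2^{w^2-1}$, and hence $\ln(1+\kappa_1)\le w^2$.

The probability of visiting a node $x$ is $Z^\theta_x$ times its value for $\theta=0$. Therefore
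$$\frac{g^\theta_l}{g^0_l}=\begin{cases}(1+s\theta)/(1-s\theta)&\text{for a step $s$ not ending at a DGU,}\\ 1+s\theta&\text{for a step $s$ ending at a DGU,}\\ 1&\text{for a move from the last row.}\end{cases}$$
Now fix $\theta=\eta/(2+\eta)\ge\eta/3$. Both $g^\theta$ and $g^{-\theta}$ satisfy $\|\epsilon\|_\infty\le\eta$. We take them as the actual conductances, which proves statement 1 with $\sigma=\sigma_\theta$.

*Other references.* The two actual networks are mirror images, so they have the same effective conductance $c$ between the DGUs. By superposition, in the network $g^{\pm\theta}$,
$$I'_1+I'_2=F,\qquad I'_1-I'_2=\pm(2\sigma-1)F+2c(V_1-V_2).$$
Choosing the sign of $V_1-V_2$ proves statement 2.

If the load is disconnected, $Y'V'$ vanishes outside the DGUs, so $(u^{\pm\theta})^TY'V'=0$. By symmetry of $Y'$, this says that $V'_{(0,0)}=\sigma_{\pm\theta}V_1+(1-\sigma_{\pm\theta})V_2$. The planned value is $(V_1+V_2)/2$, which proves statement 3.

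*Estimates of $\sigma$.* Let $X_n$ be the sum of the first $n$ steps of the unstopped walk. Let $\nu$ be the smaller of $w^2$ and the first time at which $|X_n|=w$. Then
$$\sigma=\frac{w+\mathbb EX_\nu}{2w},\qquad\mathbb EX_\nu=\theta\,\mathbb E\nu,\qquad\mathbb EX_\nu^2=\mathbb E\sum_{n<\nu}(1+2\theta X_n)\le(1+2\theta w)\,\mathbb E\nu .$$
Since $X_\nu^2+\nu\ge w^2$ always holds, $\mathbb E\nu\ge w^2/(2+2\theta w)$. Hence
$$\sigma-\frac12\ge\frac{\theta w}{4(1+\theta w)}\ge\frac{\eta w}{4(3+\eta w)}\ge\frac{\min\{\eta w,1\}}{16}.$$

Finally, the walk stops at DGU 1 if $X$ never reaches $-w$ and $X_{w^2}\ge w$. If $\eta w\ge15$, then $\theta w\ge5$. The gambler's-ruin formula and Hoeffding's inequality give
$$1-\sigma\le\Big(\frac{1-\theta}{1+\theta}\Big)^w+e^{-(\theta w-1)^2/2}\le e^{-10}+e^{-8}<0.001 .$$
This proves statement 4. ∎

**Corollary 4.1 (Optimal exponent and growth rates).**

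1. For $p>3$, neither $|I'_i-I_i|/F$ nor $|V'_k-V_k|/\Delta$ has a network-independent bound that tends to zero with $\|\epsilon\|_p$, even under all hypotheses of Theorem 3.1.
2. Given $\bar\mu$ and $\bar\kappa$, put $W=\min\{(\bar\mu+1)^{1/3},\sqrt{\ln(1+\bar\kappa)}\}$, and suppose that $2\le W\le1/\eta$. Consider all DCmGs satisfying Assumption 2.1 with $\mu\le\bar\mu$, $\kappa_i\le\bar\kappa$ and $\|\epsilon\|_\infty\le\eta$. Over this class,
$$\frac{\eta W}{24}\le\sup\frac{|I'_i-I_i|}F\le\psi(4\eta W).$$

*Proof.* For statement 1, take $\eta=15/w$ and let $w\to\infty$. Then $\|\epsilon\|_p\le15\cdot2^{1/p}w^{3/p-1}\to0$, while both normalized errors exceed $0.499$.

For statement 2, the lower bound follows from Theorem 4.1 with $w=\lfloor W\rfloor\ge2W/3$. The upper bound follows from Theorem 3.2, because $\eta\le1/2$ and $54^{1/3}<4$. ∎

**Remark 4.1 (Stiffness is unavoidable).** The conductances in Theorem 4.1 span an exponentially large range. By Theorem 3.2, any example with a current error comparable to $F$ must have $\ln(1+\kappa_i)$ of order at least $\eta^{-2}$. No fixed tolerance suffices for all networks, but the required accuracy grows very slowly with stiffness.

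## 5 Numerical Results

The figures below are evaluations of the bounds; no simulation is involved.

**The 16-bus DCmG of [1].** This network has 16 lines. Suppose that Assumption 2.1 holds and that each line has tolerance 1%. Then $4^{1/3}\|\epsilon\|_3\le0.04$, and each DGU current is within 4.2% of the throughput of its planned value. Summing the lines separately, as in Remark 2.1, gives 16%.

The voltage band of 90–110 V implies $\Delta\le20$ V. When the PV unit is voltage-controlled or idle, no load node injects current, and (15) bounds every load-voltage error by 0.54 V. Both figures hold for any nominal resistances and any connected configuration selected by the EMS.

**Larger networks.** The table lists first-order bounds on $|I'_i-I_i|/(\eta F)$, rounded upwards.

| Lines | Loops | $\kappa_i$ | Better bound of Remark 2.1 | Theorem 3.1 | Theorem 3.2 |
|---|---|---|---|---|---|
| 16 | 1 | any | 16 | 4 | 3.7 |
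| 1000 | 8 | any | 1000 | 15.9 | 6 |
| 1000 | 500 | $10^4$ | 100 | 15.9 | 6.1 |

## 6 Conclusions

We determined how accurately a secondary layer must know the lines of a DCmG in order to translate powers into voltages. Under the local load condition of [1], the $\ell_3$ norm of the relative errors controls every DGU current, whatever the topology. It also controls the load voltages when no load injects current. The exponent and the linear coefficients are optimal. For a uniform tolerance, a large amplification of the current error requires both many loops and extreme stiffness.

We have not determined whether the higher-order terms of $\psi$ are optimal. Errors in the load parameters, voltage-sensor offsets and transients lie outside the analysis.

## A Appendix

**Lemma A.1.** If $\xi,\delta\ge0$ and $\xi^3\le\delta^3(1+\xi)^2$, then $\xi\le\psi(\delta)$.

*Proof.* The function $\xi^3/(1+\xi)^2$ is strictly increasing on $[0,\infty)$. It therefore suffices to show that $(1+\delta+\delta^2)^3\ge(1+\delta+\delta^2+\delta^3)^2$. The coefficients on the left are $1,3,6,7,6,3,1$, and those on the right are $1,2,3,4,3,2,1$. ∎

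**Lemma A.2.** Suppose that $\|\epsilon\|_\infty\le\eta$, that $Yu=e_s-e_r$ with $s\ne r$ and $u_i=0$, and that $h\in[0,1]^{\mathcal V}$ satisfies $(Y'h)_x\le0$ for $x\ne i$. Then there is a network with at most $6(\mu+1)$ lines that satisfies the same hypotheses and has the same value of $S=\sum_lg_l|\nabla_lu||\nabla_lh|$.

*Proof.* Call $s$, $r$ and $i$ terminals. A nonterminal leaf $x$ with neighbour $y$ has $u_x=u_y$ and $h_x\le h_y$. Deleting it preserves $S$, $\mu$ and the remaining entries of $Yu$, and does not increase $(Y'h)_y$. Repeat until every leaf is a terminal.

Mark the terminals and all nodes of degree at least three. If $n$ nodes are marked, the lines form $p=n+\mu-1$ chains between marked nodes, possibly with coinciding ends. Counting degrees gives $2p\ge3n-6$. Hence $n\le2\mu+4$ and $p\le3(\mu+1)$.

Along a chain $x_0,x_1,\dots$, the quantities $g'_l(h_{x_{j+1}}-h_{x_j})$ are nondecreasing, because $Y'h\le0$ at interior nodes. The chain therefore splits into at most two pieces on which $h$ is monotone. Replace each piece by a single line, adding its resistances in series, separately for $g$ and $g'$. The new line has relative error at most $\eta$.

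The current $g_l\nabla_lu$ is constant along a piece. Thus $Yu$ is unchanged at the remaining nodes and, by monotonicity of $h$, so is $S$. For the new line, the product of $g'$ and the increment of $h$ is a weighted mean of the nondecreasing quantities above. It is at least the first of them and at most the last, so $Y'h$ increases at neither endpoint. The resulting network has at most $2p\le6(\mu+1)$ lines. ∎
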